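# A Sharp Utility-Free Ceiling on an Insurer's Optimal Liability Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the investment, liability ratio, and dividend problem of Jin, Xu and Zou, with a positive interest rate and claims capped by a policy limit. We ask how far a general utility can move the solution beyond their power-utility formulas. For every strictly increasing concave utility with finite value, we prove that the relative risk aversion of the value function is at least $\eta_*$, the exponent at which the power-utility problem becomes ill posed. Optimal strategies exist, and their liability ratios never exceed the power-utility formula evaluated at $\eta_*$. Both bounds are attained. If the surplus jumps upward instead of downward, an example shows that the ceiling can be exceeded by an arbitrarily large factor.

**Keywords:** General Utility; Jump Diffusion; Liability Ratio; Optimal Dividend; Risk Aversion

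## 1 Introduction

Stochastic control offers a benchmark for the amount of business that an insurer should write per unit of capital. Stein (2012) proposes to read a liability ratio above the optimal one as a warning signal. Jin, Xu and Zou (2022), hereafter JXZ, compute the optimal ratio for an insurer who also invests and pays dividends in an incomplete jump-diffusion market. Under power utility with relative risk aversion $\eta$, she keeps a constant liability ratio $\kappa(\eta)$ and a constant payout ratio $\psi(\eta)$. The problem is well posed exactly when $\eta$ exceeds a critical value $\eta_*\in(0,1)$, at which $\psi$ vanishes.

Such a benchmark depends on preferences. A concave utility can have finite value and still be linear over an arbitrarily long range of dividend rates. One might therefore expect that a suitable utility justifies any liability ratio compatible with solvency. We show that no such utility justifies more than $\kappa(\eta_*)$.

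We review the related work from three angles. The first concerns explicit solutions for special utilities. Zou and Cadenillas (2014) treat a terminal-wealth version of the insurer's problem, and Nutz (2012) treats power utility in exponential Lévy models. JXZ verify their solution by the perturbation approach of Herdegen et al. (2021), which develops an idea of Davis and Norman (1990). They leave open its use in other control problems.

The second concerns general utilities in complete diffusion markets. Karatzas et al. (1986) solve that problem explicitly, and Presman and Sethi (1991) study the risk aversion of its value function. Cox et al. (2014) characterize the strategies that are optimal for some time-dependent utility. Without jumps, our bound on risk aversion can be extracted from the formulas of Karatzas et al. (1986), and we claim no novelty for that case. A critical power also appears in the goal-reaching problem of Browne (1997) and, at low reserves, in the dividend problem of Højgaard and Taksar (1999).

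The third concerns incomplete markets, where the Legendre transform no longer linearizes the Hamilton–Jacobi–Bellman (HJB) equation. Mostovyi (2015) proves the existence of optimal consumption under the Inada conditions. The closest quantitative result known to us is that of Kramkov and Sîrbu (2006). In a terminal-wealth problem, they show that two-sided bounds on the relative risk aversion of the utility pass to the value function. Our lower bound assumes no bound on the risk aversion of the utility. It is determined by the market and the discount rate.

Our contributions are as follows. The first three hold in the market of Section 2.1 for every strictly increasing concave utility with finite value. No smoothness or Inada condition is needed.

1. The value function has relative risk aversion at least $\eta_*$. Optimal strategies exist, avoid ruin, and have liability ratio at most $\kappa(\eta_*)$ (Theorem 4.2).
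2. More precisely, there is one exponent $\eta\ge\eta_*$ such that the optimal liability ratio never exceeds $\kappa(\eta)$, while the payout ratio cannot be kept uniformly above $\psi(\eta)$ at all wealth levels. Hence the solutions of JXZ give the exact trade-off between these two quantities over all utilities (Theorem 4.2 and Corollary 5.2).
3. The ceiling is attained at low wealth whenever marginal utility at zero is finite (Proposition 4.3).
4. The direction of the jumps is essential. In a dual risk model with a large discount rate $\delta$, well-posed power utilities give liability ratios $O(\delta\ln\delta)$. A smooth utility, depending on $\delta$, gives a ratio of order at least $\delta^{3/2}$ (Theorem 4.4).

The method is again a perturbation. We add to the unknown optimal strategy a small account managed with the power-utility ratios, and we stop when the surplus first reaches a higher level. Claims cannot cause an overshoot of that level, so the marginal values at the two levels can be compared exactly.

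Section 2 sets up the problem. Section 3 analyzes strategies that obey the proposed ceiling, and Section 4 shows that they contain all optimal strategies. Section 5 draws economic consequences, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 The Markets

The risk-free rate is $r>0$. The risky asset and the risk per policy follow
$$dS_t=\mu S_t\,dt+\sigma S_t\,dW^{(1)}_t,\qquad dR_t=\alpha\,dt+\beta\rho\,dW^{(1)}_t+\beta\sqrt{1-\rho^2}\,dW^{(2)}_t+\int y\,N(dt,dy),$$
where $\mu>r$, $\sigma>0$, $\beta\ge0$ and $|\rho|<1$. The Brownian motions $W^{(1)},W^{(2)}$ and the Poisson random measure $N$ are independent, and we use their augmented filtration.

The compensator of $N$ is $\nu(dy)\,dt$, where $\nu$ is a finite measure on $(0,\gamma]$ with $\nu(\{\gamma\})>0$. Thus $\gamma$ is a policy limit that some claims reach. JXZ take $\nu$ to be a point mass at $\gamma$. If $\beta>0$, we also allow $\nu=0$, and then read $1/\gamma$ as $\infty$.

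Let $p$ be the premium rate, and put
$$\Lambda=\frac{\mu-r}{\sigma},\qquad a=p-\alpha+\beta\rho\Lambda,\qquad b=\beta^2(1-\rho^2),\qquad C=a-\int y\,\nu(dy).$$
As in JXZ, we assume $C\ge0$.

### 2.2 The Insurer's Strategies and Wealth Process

The insurer chooses the weight $\pi$ of the risky asset, the liability ratio $\kappa$ (policies per unit of wealth), and the dividend rate $D$. We replace $\pi$ by the *net market exposure* $\theta=\sigma\pi-\beta\rho\kappa$. Under $u=(\theta,\kappa,D)$, wealth starts at $x>0$ and satisfies
$$dX_t=X_{t-}\Big[(r+\Lambda\theta_t+a\kappa_t)\,dt+\theta_t\,dW^{(1)}_t-\sqrt b\,\kappa_t\,dW^{(2)}_t-\kappa_t\!\int y\,N(dt,dy)\Big]-D_t\,dt.\tag{2.1}$$

A strategy is *admissible*, written $u\in\mathcal A(x)$, if it is predictable, $0\le\kappa<1/\gamma$, $D\ge0$, $X\ge0$, and $\int_0^t(\theta_s^2+\kappa_s^2+D_s)\,ds<\infty$ a.s. for all $t$. JXZ also require $\mathbb E\int_0^tD_s\,ds<\infty$. Our optimal strategies have this property by (3.1) below. For processes, "a.e." refers to $dt\otimes\mathbb P$.

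Let $H>0$ be the wealth generated by the same ratios $(\theta,\kappa)$ from unit capital, with no dividends. Then
$$X_t=H_t\Big(x-\int_0^t\frac{D_s}{H_s}\,ds\Big).\tag{2.2}$$
Hence $D=0$ a.e. on $\{X=0\}$. For a constant $\xi\ge0$, the inequality $D\ge\xi X$ a.e. implies $X_t\le xe^{-\xi t}H_t$. Likewise, $D\le\xi X$ a.e. implies $X_t\ge xe^{-\xi t}H_t$. Note also that $X$ has no upward jumps.

Following JXZ, let $u_1\oplus u_2$ be the strategy obtained by adding the wealths, the positions $\theta X_-$ and $\kappa X_-$, and the dividends. Its ratios are weighted averages of those of $u_1$ and $u_2$. We write $\epsilon u$ for $u$ with capital and dividends multiplied by $\epsilon$. The riskless strategy $u^0$ has $\theta=\kappa=0$, $D=r$ and $X\equiv1$.

### 2.3 The Problem

A *utility* is a strictly increasing concave function $U:(0,\infty)\to\mathbb R$, extended by $U(0)=U(0+)\ge-\infty$. For $\delta>0$, define
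$$J(x;u)=\mathbb E\int_0^\infty e^{-\delta t}U(D_t)\,dt,\qquad V(x)=\sup_{u\in\mathcal A(x)}J(x;u),$$
with $J=-\infty$ if the negative part is not integrable. After ruin the insurer thus receives $U(0)$. We do not consider a larger reward after ruin.

We call $U$ *well posed* if $V(x)<\infty$ for all $x>0$, and we assume this throughout. Adding a constant, we normalize $U(r)=0$. Then $U^+(D)\le U(D+r)$, and using $u\oplus u^0$ gives
$$\mathbb E\int_0^\infty e^{-\delta t}U^+(D_t)\,dt\le V(x+1)<\infty.\tag{2.3}$$

We call $\xi\ge0$ a *payout floor* of $U$ if, from every initial wealth, some optimal strategy satisfies $D\ge\xi X$ a.e. A prime on a concave function denotes its right derivative.

### 2.4 The Power-Utility Benchmark

For $\eta>0$, let
$$g_\eta(\theta,\kappa)=r+\Lambda\theta+a\kappa-\frac\eta2(\theta^2+b\kappa^2)+\int\frac{(1-\kappa y)^{1-\eta}-1}{1-\eta}\,\nu(dy),$$
where the integrand is $\ln(1-\kappa y)$ if $\eta=1$. This function is strictly concave. Its maximum $g^*_\eta$ is attained at $\theta(\eta)=\Lambda/\eta$ and at the unique root $\kappa(\eta)\in[0,1/\gamma)$ of
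$$a-\eta b\kappa-\int y(1-\kappa y)^{-\eta}\,\nu(dy)=0.\tag{2.4}$$
The left side decreases from $C$ to $-\infty$ in $\kappa$ and is nonincreasing in $\eta$. So $\kappa(\cdot)$ is continuous and nonincreasing.

Let $u^\eta$ be the strategy with unit capital, constant ratios $(\theta(\eta),\kappa(\eta))$ and no dividends. Denote its wealth by $G=G^{(\eta)}$, and set
$$\psi(\eta)=\frac{\delta-(1-\eta)g^*_\eta}{\eta},\qquad Z_t=e^{-(\delta-\eta\psi(\eta))t}\,G_t^{-\eta}.$$
The next lemma collects known facts. For a single claim size, part (c) is the result of JXZ.

**Lemma 2.1.**

*(a) The continuous function $\psi$ has a unique zero $\eta_*$. It lies in $(0,1)$, and $\psi(\eta)>0$ if and only if $\eta>\eta_*$.*

*(b) $ZG$ is a martingale. For every $u\in\mathcal A(x)$, $ZH$ is a supermartingale and $\mathbb E\int_0^\infty Z_tD_t\,dt\le x$.*

*(c) If $\eta>\eta_*$, the utility with $U'(c)=c^{-\eta}$ is well posed, and the ratios $(\theta(\eta),\kappa(\eta))$ with $D=\psi(\eta)X_-$ are optimal.*

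*Proof.* (a) For $q\in(0,1)$, the number $qg^*_{1-q}$ is the supremum of $\ln\mathbb E H_1^q$ over constant ratios, so it is convex in $q$. It tends to $0$ as $q\downarrow0$ and is at least $q\Lambda^2/(2(1-q))$. It therefore crosses $\delta$ exactly once. For $\eta\ge1$, we have $\psi(\eta)>0$ because $g^*_\eta\ge r>0$.

(b) By Itô's formula, the relative drift of $G^{-\eta}H$ is affine in $(\theta_t,\kappa_t)$. Its slopes are the partial derivatives of $g_\eta$ at the maximizer, which vanish. The drift thus equals its value for $H=G$, namely $(1-\eta)g^*_\eta=\delta-\eta\psi(\eta)$.

Hence $ZH$ is a nonnegative local martingale. By (2.2), so is $ZX+\int_0^\cdot Z_sD_s\,ds$, which gives the budget inequality. Finally, $ZG$ is the exponential of a Lévy process and has mean one.

(c) The proposed dividend is $D^*_t=x\psi e^{-\psi t}G_t$ a.e. It has finite expected utility, and it satisfies $e^{-\delta t}U'(D_t^*)=(x\psi)^{-\eta}Z_t$ and $\mathbb E\int_0^\infty Z_tD^*_t\,dt=x$. Integrate $U(D)\le U(D^*)+U'(D^*)(D-D^*)$ and use (b). ∎

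## 3 Analysis of Capped Strategies

Set
$$\bar\theta=\theta(\eta_*),\qquad\bar\kappa=\kappa(\eta_*)<1/\gamma,\qquad K=[0,\bar\theta]\times[0,\bar\kappa].$$
An admissible strategy is *capped* if its ratios take values in $K$. Let $V_K(x)$ be the supremum of $J$ over capped strategies, with $V_K(0)=U(0)/\delta$.

The capped class is closed under $\oplus$ and scaling. It contains $u^0$, and it contains $u^\eta$ for every $\eta\ge\eta_*$. Hence $V_K$ is concave and nondecreasing. It is finite on $(0,\infty)$ because $U(rx)/\delta\le V_K(x)\le V(x)$.

For capped strategies, Itô's formula and the compactness of $K$ give
$$\mathbb E H_t^{\,j}\le e^{c_jt}\quad(j\in\mathbb R),\qquad \mathbb E\int_0^\infty e^{-mt}D_t\,dt\le x,\tag{3.1}$$
where $m=r+\Lambda\bar\theta+C\bar\kappa$. The constants $c_j$ do not depend on the strategy and are locally bounded in $j$. For $\eta=\eta_*$, Jensen's inequality gives
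$$\mathbb E G_t\ge\big(\mathbb E G_t^{1-\eta_*}\big)^{1/(1-\eta_*)}=e^{\delta t/(1-\eta_*)}.\tag{3.2}$$

We begin with the dynamic programming principle and the existence of an optimizer.

**Lemma 3.1.** *Let $u$ be capped with $J(x;u)>-\infty$, and let $\tau$ be a bounded stopping time. Then*
$$J(x;u)\le\mathbb E\Big[\int_0^\tau e^{-\delta t}U(D_t)\,dt+e^{-\delta\tau}V_K(X_\tau)\Big]\le V_K(x).$$

*Proof.* The increments of the driving processes after $\tau$ form a copy of those processes that is independent of $\mathcal F_\tau$. Given $\mathcal F_\tau$, the continuation of $u$ is a capped strategy for this copy, with capital $X_\tau$. This proves the first inequality and shows that the bracket has an integrable negative part.

For the second, partition $(0,\infty)$ into intervals $[x_i,x_{i+1})$, $i\in\mathbb Z$, with $V_K(x_{i+1})-V_K(x_i)\le\epsilon$. Follow $u$ until $\tau$. On $\{x_i\le X_\tau<x_{i+1}\}$, continue with an $\epsilon$-optimal capped strategy for $x_i$ and put the remainder in $u^0$. By (2.3) we may condition on $\mathcal F_\tau$. The new strategy then earns at least the middle expression minus $2\epsilon$. ∎

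**Lemma 3.2.** *For every $x>0$, some capped strategy attains $V_K(x)$, and $V_K'(x)>0$.*

*Proof.* Let $\ell=\lim_{x\to\infty}V_K(x)/x=\inf V_K'\ge0$. Lemma 3.1, applied to $u^0\oplus u^{\eta_*}$, gives
$$V_K(2)\ge e^{-\delta t}\big(V_K(1)+\ell\,\mathbb E G_t\big)\quad\text{for all }t.$$
By (3.2), $\ell=0$.

Next, the processes $U^+(D)$ of capped strategies with capital $x$ are uniformly integrable for $e^{-\delta t}dt\otimes\mathbb P$. We use an argument of Kramkov and Schachermayer (2003). The family is bounded in $L^1$ by (2.3). If it were not uniformly integrable, there would be $\epsilon>0$, strategies $u_n$, and disjoint sets $E_n$ such that the integral of $U^+(D^n)$ over $E_n$ is at least $\epsilon$. The strategy $u^0\oplus u_1\oplus\dots\oplus u_n$ would then give $V_K(1+nx)\ge n\epsilon$, contradicting $\ell=0$.

Now take a maximizing sequence. By (3.1), for large $k$ its positions $(\theta^nX^n_-,\kappa^nX^n_-)$ are bounded in $L^2(e^{-kt}dt\otimes\mathbb P)$, and its dividends are bounded in the corresponding $L^1$. By the theorems of Mazur and Komlós, we may pass to convex combinations whose positions converge in $L^2$ and a.e., and whose dividends converge a.e. to an integrable $D$. The limits can be taken predictable. The sequence remains maximizing because $J$ is concave.

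Write
$$e^{-rt}X^n_t=x+I^n_t-\int_0^te^{-rs}D^n_s\,ds,$$
where the discounted gain $I^n$ is linear in the positions. By Doob's inequality, a subsequence of $I^n$ converges a.s., locally uniformly, to the gain $I$ of the limiting positions. Define $X$ from $I$ and $D$ by the same formula. Fatou's lemma gives $X_t\ge\limsup_nX^n_t\ge0$.

The limiting positions therefore lie in $[0,\bar\theta X_-]\times[0,\bar\kappa X_-]$ a.e., and they define a capped strategy $u$. Uniform integrability and Fatou's lemma give $J(x;u)\ge V_K(x)$.

Finally, $u\oplus\epsilon u^0$ is strictly better than $u$. So $V_K$ is strictly increasing, and concavity gives $V_K'>0$. ∎

We now perturb this optimizer. Fix $\eta\ge\eta_*$. Let $\mathbb Q$ be the consistent family of probability measures with density $Z_nG_n$ on $\mathcal F_n$. Put
$$h_\eta(z)=z^\eta V_K'(z)\quad(z>0),$$
with the conventions $h_\eta(0)=0$ and $V_K'(0)=V_K'(0+)$.

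**Lemma 3.3.** *Let $u$ be a capped strategy attaining $V_K(x)$, with $D\ge\xi X$ a.e. for some $\xi\ge0$. For every bounded stopping time $\tau$,*
$$\mathbb E^{\mathbb Q}\big[e^{-\eta\psi(\eta)\tau}\,G_\tau^\eta\,V_K'(X_\tau)\big]\le V_K'(x),\tag{3.3}$$
$$\mathbb E^{\mathbb Q}\Big[\big(e^{\eta(\xi-\psi(\eta))\tau}\,h_\eta(X_\tau)\big)^{1/(1+\eta)}\Big]\le h_\eta(x)^{1/(1+\eta)}.\tag{3.4}$$

*Proof.* The strategies $u$ and $u\oplus\epsilon u^\eta$ pay the same dividends. Apply Lemma 3.1 to both, noting that it holds with equality for $u$. Subtraction and concavity give
$$V_K(x+\epsilon)-V_K(x)\ge\mathbb E\big[e^{-\delta\tau}\big(V_K(X_\tau+\epsilon G_\tau)-V_K(X_\tau)\big)\big]\ge\epsilon\,\mathbb E\big[e^{-\delta\tau}G_\tau V_K'(X_\tau+\epsilon G_\tau)\big].$$
Divide by $\epsilon$ and let $\epsilon\downarrow0$. Monotone convergence yields $\mathbb E[e^{-\delta\tau}G_\tau V_K'(X_\tau)]\le V_K'(x)$, which is (3.3).

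By (2.2) and Lemma 2.1(b),
$$\mathbb E^{\mathbb Q}\big[e^{\xi\tau}X_\tau/G_\tau\big]\le x\,\mathbb E[Z_\tau H_\tau]\le x.\tag{3.5}$$
Let $A_1$ and $A_2$ be the variables under the expectations on the left of (3.3) and (3.5). The factor $G$ cancels in the product
$$A_1A_2^\eta=e^{\eta(\xi-\psi(\eta))\tau}h_\eta(X_\tau).$$
Hölder's inequality, applied to $A_1^{1/(1+\eta)}A_2^{\eta/(1+\eta)}$, gives (3.4). ∎

For $z>x$, let $\tau_z=\inf\{t:X_t\ge z\}$. Since there are no upward jumps, $X_{\tau_z}=z$ on $\{\tau_z<\infty\}$. If $\xi\ge\psi(\eta)$, then (3.4) at $\tau_z\wedge n$ gives
$$h_\eta(z)\,\mathbb Q(\tau_z\le n)^{1+\eta}\le h_\eta(x).\tag{3.6}$$

**Proposition 3.4.** *The function $z\mapsto z^{\eta_*}V_K'(z)$ is nonincreasing on $(0,\infty)$.*

*Proof.* Take $\eta=\eta_*$ and $\xi=0=\psi(\eta_*)$. By (3.6), it suffices to show that $\mathbb Q(\tau_z>n)\to0$.

On $\{\tau_z>n\}$ we have $V_K'(X_n)\ge V_K'(z)>0$. For $L>0$, inequality (3.3) at time $n$ therefore gives
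$$\mathbb Q(\tau_z>n,\ G_n>L)\le L^{-\eta_*}\,V_K'(x)/V_K'(z).$$
Moreover,
$$\mathbb Q(G_n\le L)=e^{-\delta n}\,\mathbb E\big[G_n^{1-\eta_*}1_{\{G_n\le L\}}\big]\le e^{-\delta n}L^{1-\eta_*}.$$
Let $n\to\infty$ and then $L\to\infty$. ∎

A second perturbation controls the dividends.

**Proposition 3.5.** *There is a constant $\bar\xi<\infty$, depending only on the market and $\delta$, such that $U'(\bar\xi x)<V_K'(x)$ for all $x>0$.*

*Proof.* Let $G=G^{(\eta_*)}$. The wealth $(1-t)^+G_t$ is generated by a capped strategy that pays $G_{t-}$ on $[0,1)$. Add $\epsilon$ times this strategy to an optimizer for $V_K(x)$, and let $\epsilon\downarrow0$ as before. For every $\xi>0$,
$$V_K'(x)\ge\mathbb E\int_0^1e^{-\delta t}U'(D_t)G_t\,dt\ge U'(\xi x)\,\mathbb E\int_0^1e^{-\delta t}G_t1_{\{D_t\le\xi x\}}\,dt.$$
Without the indicator, the last expectation is finite and, by (3.2), greater than $1$. By (3.1), the set $\{D>\xi x\}$ has measure at most $e^m/\xi$ in $[0,1]\times\Omega$. Absolute continuity of the integral gives a value $\xi=\bar\xi$, independent of $U$ and $x$, for which the expectation still exceeds $1$. Since $U'>0$, the claim follows. ∎

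## 4 Verification for Admissible Strategies

We now show that removing the cap does not raise the value, and that violating it has a cost.

### 4.1 Notation

For $\eta\ge\eta_*$, let $K_\eta=[0,\theta(\eta)]\times[0,\kappa(\eta)]\subseteq K$. For $(\theta,\kappa)\in\mathbb R\times[0,1/\gamma)$, let $(\theta^\circ,\kappa^\circ)$ be the nearest point of $K_\eta$. Define two losses by
$$\Gamma_\eta(\theta,\kappa)=g_\eta(\theta^\circ,\kappa^\circ)-g_\eta(\theta,\kappa),\qquad \Delta(w,c)=\sup_{c'>0}\{U(c')-c'w\}-U(c)+cw.$$
The function $g_\eta$ is a sum of strictly concave functions of $\theta$ and of $\kappa$. Hence $\Gamma_\eta\ge0$, with equality exactly on $K_\eta$. The function $\Delta$ is lower semicontinuous on $(0,\infty)\times[0,\infty)$ and takes values in $[0,\infty]$.

We use the following facts from Protter (2005, Chapter IV, Theorem 70 and its Corollary 1). Let $X$ be a semimartingale with local times $L^z$, and let $f$ be concave with left derivative $f'_-$. Then
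$$f(X_t)=f(X_0)+\int_0^tf'_-(X_{s-})\,dX_s+\sum_{s\le t}\big[f(X_s)-f(X_{s-})-f'_-(X_{s-})(X_s-X_{s-})\big]+\frac12\int L^z_t\,f''(dz).\tag{4.1}$$
For Borel $\phi\ge0$, we also have
$$\int L^z_t\,\phi(z)\,dz=\int_0^t\phi(X_{s-})\,d[X]^c_s.\tag{4.2}$$

### 4.2 Main Results

**Theorem 4.1.** *Let $U$ be well posed, and let $\eta\ge\eta_*$ be such that $z^\eta V_K'(z)$ is nonincreasing. For every $u\in\mathcal A(x)$,*
$$J(x;u)\le V_K(x)-\mathbb E\int_0^\infty e^{-\delta t}\Big[X_tV_K'(X_t)\,\Gamma_\eta(\theta_t,\kappa_t)+\Delta\big(V_K'(X_t),D_t\big)\Big]1_{\{X_t>0\}}\,dt.\tag{4.3}$$
*In particular, $V=V_K$.*

*Proof.* Write $f=V_K$. Call $z>0$ *regular* if $f'$ is differentiable at $z$. Almost every point is regular. At such a point, set
$$\mathcal H(z;\theta,\kappa)=-\delta f(z)+zf'(z)(r+\Lambda\theta+a\kappa)+\tfrac12z^2f''(z)(\theta^2+b\kappa^2)+\int\big[f(z(1-\kappa y))-f(z)\big]\nu(dy).$$

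*Step 1: the HJB inequality on $K$.* Fix a regular $z$, a pair $(\theta,\kappa)\in K$, and $c,\epsilon>0$. The quadratic
$$\varphi(w)=f(z)+f'(z)(w-z)+\tfrac12\big(f''(z)-\epsilon\big)(w-z)^2$$
lies below $f$ on a compact interval $I\subset(0,\infty)$ around $z$.

Let $\hat X$ solve (2.1) from $z$, with the constant controls $(\theta,\kappa,c)$ and the claim term removed. Let $\zeta$ be its exit time from $I$. Use these controls until $t\wedge\zeta$ or the first claim, whichever comes first, and then switch to the riskless strategy. The first claim arrives independently of $\hat X$, at a rate $\lambda$ equal to the total mass of $\nu$. Lemma 3.1 gives
$$f(z)\ge\mathbb E\Big[\int_0^{t\wedge\zeta}e^{-(\delta+\lambda)s}\Big(U(c)+\int f\big(\hat X_s(1-\kappa y)\big)\nu(dy)\Big)ds+e^{-(\delta+\lambda)(t\wedge\zeta)}\varphi(\hat X_{t\wedge\zeta})\Big].$$
Apply Itô's formula to the last term and divide by $t$. Letting $t\downarrow0$ and then $\epsilon\downarrow0$, we obtain
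$$U(c)-cf'(z)+\mathcal H(z;\theta,\kappa)\le0,\qquad(\theta,\kappa)\in K.\tag{4.4}$$

*Step 2: extension to all ratios.* The hypothesis on $\eta$ gives
$$zf''(z)+\eta f'(z)\le0,\qquad f'\big(z(1-\kappa y)\big)\ge f'(z)(1-\kappa y)^{-\eta}.$$
Up to a term that does not depend on $(\theta,\kappa)$, the difference $\mathcal H(z;\theta,\kappa)-zf'(z)g_\eta(\theta,\kappa)$ equals
$$\frac z2\big(zf''(z)+\eta f'(z)\big)(\theta^2+b\kappa^2)-\int\!\!\int_0^\kappa zy\big[f'(z(1-ky))-f'(z)(1-ky)^{-\eta}\big]\,dk\,\nu(dy).$$
It is therefore nonincreasing in $|\theta|$ and in $\kappa$. Since $|\theta^\circ|\le|\theta|$ and $\kappa^\circ\le\kappa$, inequality (4.4) at $(\theta^\circ,\kappa^\circ)$ yields
$$U(c)-cf'(z)+\mathcal H(z;\theta,\kappa)+zf'(z)\Gamma_\eta(\theta,\kappa)\le0\tag{4.5}$$
for all $c>0$ and all $(\theta,\kappa)\in\mathbb R\times[0,1/\gamma)$.

If $\theta^2+b\kappa^2=0$, then $f''$ does not occur in (4.5). Approaching from the left through regular points, we see that (4.5) then holds at every $z>0$, with $f'_-$ in place of $f'$. In both cases, taking the supremum over $c$ shows that we may add $\Delta(f'_-(z),c)$ to the left side.

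*Step 3: perturbation.* Assume $J(x;u)>-\infty$, as otherwise there is nothing to prove. In the spirit of Davis and Norman (1990), consider $u\oplus\epsilon u^0$. It has
$$X^\epsilon=X+\epsilon,\qquad D^\epsilon=D+r\epsilon,\qquad(\theta^\epsilon,\kappa^\epsilon)=\frac{X_-}{X_-+\epsilon}\,(\theta,\kappa).$$
Apply (4.1) to $f(X^\epsilon)$, after extending $f$ linearly below $\epsilon/2$. The singular part of the measure $f''(dz)$ is nonpositive, so dropping it gives an upper bound. Formula (4.2) turns the absolutely continuous part into the usual Itô term.

Formula (4.2) also shows that $(\theta^\epsilon)^2+b(\kappa^\epsilon)^2=0$ a.e. on the set where $X^\epsilon$ is not regular. Step 2 thus applies a.e. along the path. Put
$$\ell^\epsilon_s=X^\epsilon_sf'_-(X^\epsilon_s)\,\Gamma_\eta(\theta^\epsilon_s,\kappa^\epsilon_s)+\Delta\big(f'_-(X^\epsilon_s),D^\epsilon_s\big)\ge0.$$
After compensating the jumps, we get
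$$\int_0^te^{-\delta s}\big[U(D^\epsilon_s)+\ell^\epsilon_s\big]ds+e^{-\delta t}f(X^\epsilon_t)\le f(x+\epsilon)+M_t,$$
where $M$ is a local martingale with $M_0=0$.

The left side is bounded below by a constant, because $D^\epsilon\ge r\epsilon$ and $X^\epsilon\ge\epsilon$. So $M$ is a supermartingale. Take expectations, use $f(X^\epsilon_t)\ge f(\epsilon)$, and let $t\to\infty$. Since $U(D^\epsilon)\ge U(D)$,
$$J(x;u)+\mathbb E\int_0^\infty e^{-\delta s}\ell^\epsilon_s\,ds\le f(x+\epsilon).$$

As $\epsilon\downarrow0$, we have $f'_-(X^\epsilon)\to f'(X)$ and $(\theta^\epsilon,\kappa^\epsilon)\to(\theta,\kappa)$ a.e. on $\{X>0\}$. Lower semicontinuity and Fatou's lemma give (4.3). By Proposition 3.4 we may take $\eta=\eta_*$, so $V=V_K$. ∎

We can now state the main result. Define
$$\eta_U=\sup\{\eta:\ x^\eta V'(x)\text{ is nonincreasing on }(0,\infty)\}.$$
If $V$ is twice differentiable, this is the infimum of its relative risk aversion $-xV''(x)/V'(x)$.

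**Theorem 4.2.** *In the market of Section 2.1, let $U$ be any strictly increasing concave utility with finite value.*

*(i) We have $\eta_*\le\eta_U<\infty$.*

*(ii) An optimal strategy exists for every $x>0$. Every optimal strategy has $X_t>0$ for all $t$ and satisfies, a.e.,*
$$0\le\kappa_t\le\kappa(\eta_U)\le\bar\kappa,\qquad0\le\theta_t\le\theta(\eta_U)\le\bar\theta,\qquad D_t\le\bar\xi X_t.$$

*(iii) Every payout floor of $U$ is at most $\psi(\eta_U)$.*

*Proof.* (i) The lower bound follows from Proposition 3.4 and $V=V_K$. Every exponent in the definition of $\eta_U$ satisfies $2^\eta\le V'(1)/V'(2)$, so $\eta_U$ is finite. Monotonicity passes to limits, so the supremum is attained.

(ii) Existence follows from Lemma 3.2 and $V=V_K$. For an optimal strategy, (4.3) with $\eta=\eta_U$ shows that both losses vanish a.e. on $\{X>0\}$. There the ratios lie in $K_{\eta_U}$, and $D$ maximizes $c\mapsto U(c)-cV'(X)$.

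By Proposition 3.5, this forces $D\le\bar\xi X$. The same inequality holds a.e. on $\{X=0\}$. Hence $X_t\ge xe^{-\bar\xi t}H_t>0$, and the bounds hold a.e. without restriction.

(iii) Suppose that $\xi>\psi(\eta_U)$ is a payout floor. Given $0<x<z$, choose an optimal strategy from $x$ with $D\ge\xi X$. By (ii), it is capped after a change on a null set, and $X_n\ge xe^{-\bar\xi n}H_n$.

The Cauchy–Schwarz inequality and (3.1) give a constant $k>1$ such that
$$\mathbb E^{\mathbb Q}[x/X_n]\le e^{\bar\xi n}\,\mathbb E[Z_nG_n/H_n]\le e^{(k-1)n}$$
for all $n$ and all $\eta\in[\eta_U,\eta_U+1]$. This constant does not depend on $x$, $z$ or the strategy. By Markov's inequality,
$$\mathbb Q(X_n<xe^{-kn})\le e^{-n}.$$

By continuity of $\psi$, we can fix $\eta\in(\eta_U,\eta_U+1]$, independently of $x$ and $z$, such that
$$\omega:=\eta\big(\xi-\psi(\eta)\big)-k(\eta-\eta_U)>0.$$
In particular, $\xi>\psi(\eta)$. On the event $E_n=\{\tau_z>n,\ X_n\ge xe^{-kn}\}$, the monotonicity of $h_{\eta_U}$ gives
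$$e^{\eta(\xi-\psi(\eta))n}h_\eta(X_n)\ge x^{\eta-\eta_U}h_{\eta_U}(z)\,e^{\omega n}.$$
So (3.4) at time $n$ implies $\mathbb Q(E_n)\to0$. It follows that $\mathbb Q(\tau_z>n)\to0$, and (3.6) gives $h_\eta(z)\le h_\eta(x)$. As $x<z$ were arbitrary, this contradicts the definition of $\eta_U$. ∎

Power utilities approach the ceiling $(\bar\theta,\bar\kappa)$ as $\eta\downarrow\eta_*$. Many other utilities attain it. An example is $U(c)=\ln(1+c)$, which is well posed because it is dominated by a multiple of $c^{1-\eta}$ for $\eta\in(\eta_*,1)$.

**Proposition 4.3.** *Let $U$ be well posed with $U'(0+)<\infty$. Then $\eta_U=\eta_*$. Moreover, there is $x_0>0$ such that every optimal strategy from $x<x_0$ has $(\theta,\kappa,D)=(\bar\theta,\bar\kappa,0)$ a.e. until wealth reaches $x_0$.*

*Proof.* Here $U(0)$ is finite, and we add a constant so that $U(0)=0$. Since $V'(x)\ge V'(1)x^{-\eta_*}$ for $x<1$, there is $x_0$ with $V'(x_0)>U'(0+)$. By (4.3), an optimal strategy pays no dividends before $\tau=\tau_{x_0}$.

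Consider any capped strategy that pays nothing before $\tau$. Apply Lemma 3.1 at $\tau\wedge n$ and let $n\to\infty$. This gives
$$V(x)\ge V(x_0)\,\mathbb E e^{-\delta\tau},$$
with equality for an optimal strategy. Put $q=1-\eta_*$, so that $qg^*_{\eta_*}=\delta$. Itô's formula for $e^{-\delta t}X_t^q$ gives
$$x_0^q\,\mathbb E e^{-\delta\tau}=x^q-q\,\mathbb E\int_0^\tau e^{-\delta t}X_t^q\big[g^*_{\eta_*}-g_{\eta_*}(\theta_t,\kappa_t)\big]dt.$$
The integral is nonnegative, and it vanishes exactly when $(\theta,\kappa)=(\bar\theta,\bar\kappa)$ a.e. before $\tau$. Since $V(x_0)>0$, optimality forces these ratios. Thus $V(x)=V(x_0)(x/x_0)^q$ on $(0,x_0)$, and $\eta_U=\eta_*$. ∎

### 4.3 Comparison with the Dual Risk Model

In the dual risk model (Avanzi et al., 2007), a business pays expenses continuously and receives gains in jumps. We show that no multiple of the power-utility ceiling is valid throughout that class of models.

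Fix $r>0$, and take $\Lambda=1$, $\beta=0$ and $p-\alpha=-1$. Let $R$ jump by $-1$ at the times of a Poisson process $N$ with intensity $e$. Writing $W=W^{(1)}$, wealth follows
$$dX_t=X_{t-}\big[(r+\theta_t-\kappa_t)\,dt+\theta_t\,dW_t+\kappa_t\,dN_t\big]-D_t\,dt,\qquad\kappa_t\ge0.\tag{4.6}$$
Section 2.4 carries over unchanged, and we again set $\bar\kappa=\sup\{\kappa(\eta):\psi(\eta)>0\}$.

**Theorem 4.4.** *In the model (4.6), $\bar\kappa=O(\delta\ln\delta)$ as $\delta\to\infty$. On the other hand, there is $c_0>0$ with the following property. For every sufficiently large $\delta$, some smooth, strictly concave, well-posed utility satisfying the Inada conditions has, from some initial wealth, an optimal strategy with*
$$\kappa_t\ge c_0\,\delta^{3/2}$$
*on an initial time interval of a.s. positive length.*

*Proof.* Put $v=\delta-r+e-\frac12$, and assume that $v$ is large.

*Power utilities.* With $s=1/\eta$, direct computation gives
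$$\kappa(\eta)=e^s-1,\qquad\psi(\eta)=r+vs-\tfrac12s^2-(e^s-1).$$
If $\psi(\eta)>0$, then $e^s-1<r+vs$, which forces $s\le2\ln v$. Hence $\bar\kappa\le r+2v\ln v$.

*The utility.* The function
$$f(z)=\frac1{1+e^{-\sqrt v\,z}}+\frac{e^z}{v^2}$$
is a smooth increasing bijection from $\mathbb R$ onto $(0,\infty)$. Define $U$ by $U'(f(z))=e^{-z}$. Then $U$ is smooth and strictly concave, with $U'(0+)=\infty$ and $U'(\infty)=0$. For fixed $v$, the functions $f$, $f'$ and $|f''|$ are bounded by a multiple of $e^z$. In particular, $U\circ f$ is Lipschitz.

*The optimal strategy.* Let
$$Z_t=\exp\big(-rt-W_t-t/2-N_t+(e-1)t\big),$$
and let $\mathbb Q$ now have density $e^{rt}Z_t$ on $\mathcal F_t$. Under $\mathbb Q$, the process $B_t=W_t+t$ is a Brownian motion, and $N$ is an independent Poisson process of intensity $1$. By (4.6), every admissible strategy satisfies $\mathbb E\int_0^\infty Z_tD_t\,dt\le x$.

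Define
$$F(z)=\int_0^\infty e^{-rt}\,\mathbb E^{\mathbb Q}f(z+B_t+N_t-vt)\,dt,\qquad Y_t=-1+B_t+N_t-vt.$$
Since $e^{-rt}\mathbb E^{\mathbb Q}e^{B_t+N_t-vt}=e^{-\delta t}$, the function $F$ is finite, positive, increasing and $C^2$. By the Markov property,
$$e^{-rt}F(Y_t)+\int_0^te^{-rs}f(Y_s)\,ds$$
is a $\mathbb Q$-martingale. Itô's formula then shows that $X=F(Y)$ solves (4.6) from $x=F(-1)$, with
$$\theta_t=\frac{F'(Y_{t-})}{F(Y_{t-})},\qquad\kappa_t=\frac{F(Y_{t-}+1)}{F(Y_{t-})}-1,\qquad D_t=f(Y_{t-}).$$
This strategy has finite expected utility because $U\circ f$ is Lipschitz. It exhausts the budget, and $e^{-\delta t}U'(D_t)=e\,Z_t$ a.e. As in Lemma 2.1(c), it is optimal. So $V$ is finite at $F(-1)$. Being concave and greater than $-\infty$ on $(0,\infty)$, it is finite everywhere.

*The size of the liability ratio.* We estimate $\kappa_0=F(0)/F(-1)-1$. Keeping only $t\le v^{-3/2}$ and the event $\{B_t\ge0\}$, we get
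$$F(0)\ge\frac{e^{-r}}{2(1+e)}\,v^{-3/2}.$$

For $0<j\le\sqrt v$, the first term of $f(z)$ is at most $e^{jz}$, and $\mathbb E^{\mathbb Q}e^{j(B_t-vt)}\le e^{-jvt/2}$. Condition on $N_t=n$ and use $\mathbb Q(N_t=n)\le t^n/n!$. For any $j_n\in(0,\sqrt v]$,
$$F(-1)\le\frac1{v^2\delta}+\sum_{n\ge0}e^{j_n(n-1)}\Big(\frac2{j_nv}\Big)^{n+1}.$$
Choose $j_0=j_1=\sqrt v$, and $j_n=1$ for $n\ge2$. Then
$$F(-1)\le\frac1{v^2\delta}+\frac{2e^{-\sqrt v}}{v^{3/2}}+\frac4{v^3}+\sum_{n\ge2}e^{n-1}\Big(\frac2v\Big)^{n+1}=O(v^{-3}).$$
Thus $\kappa_0>c_0\delta^{3/2}$ for some $c_0>0$ and all large $\delta$. By right-continuity of $Y$, the inequality persists for a positive time. ∎

## 5 Economic Analysis

We return to the market of Section 2.1.

### 5.1 Analytic Results

By Theorem 4.2, a regulatory limit $\kappa\le\bar\kappa$ costs nothing to any insurer with a well-posed utility. By Proposition 4.3, any lower limit excludes every optimal strategy of some such insurer. Exceeding the ceiling causes a loss that is at least quadratic in the excess.

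**Corollary 5.1.** *For every well-posed utility and every $u\in\mathcal A(x)$,*
$$V(x)-J(x;u)\ge\frac{\eta_*}2\Big(b+\int y^2\,\nu(dy)\Big)\,\mathbb E\int_0^\infty e^{-\delta t}X_tV'(X_t)\big((\kappa_t-\bar\kappa)^+\big)^21_{\{X_t>0\}}\,dt.$$

*Proof.* The derivative $\partial_\kappa g_{\eta_*}$ vanishes at $\bar\kappa$, and $-\partial^2_\kappa g_{\eta_*}\ge\eta_*\big(b+\int y^2\,\nu(dy)\big)$. Insert the resulting lower bound on $\Gamma_{\eta_*}$ into (4.3). ∎

An insurer who always pays out a positive fraction of her wealth is subject to a ceiling that depends on that fraction.

**Corollary 5.2.** *Let $\xi>0$. Some well-posed utility has payout floor $\xi$ if and only if $\psi(\eta)=\xi$ has a solution. Let $\eta_\xi$ be the smallest solution. Over all well-posed utilities with payout floor $\xi$, the largest optimal liability ratio is $\kappa(\eta_\xi)$, and power utility with exponent $\eta_\xi$ attains it.*

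*Proof.* If $\xi$ is a payout floor of $U$, then $\psi(\eta_U)\ge\xi>\psi(\eta_*)$ by Theorem 4.2(iii). So $\eta_\xi$ exists and $\eta_\xi\le\eta_U$. Theorem 4.2(ii) gives $\kappa_t\le\kappa(\eta_\xi)$ a.e. The converse and the attainment follow from Lemma 2.1(c). ∎

### 5.2 Numerical Results

We use the default parameters of JXZ: $r=0.01$, $\mu=0.05$, $\sigma=0.25$, $\alpha=\beta=0.1$, $p=0.15$, $\delta=0.15$, and no jumps. Put $\Theta^2=\Lambda^2+a^2/b$. Then $\kappa(\eta)=a/(b\eta)$, and $\eta_*$ is the positive root of
$$r\eta^2+\big(\delta-r+\tfrac12\Theta^2\big)\eta-\tfrac12\Theta^2=0.$$

| $\rho$ | $\eta_*$ | $\kappa(1)$ | $\kappa(0.8)$ | Ceiling $\bar\kappa$ |
|---:|---:|---:|---:|---:|
| $-0.8$ | 0.584 | 10.3 | 12.9 | 17.7 |
| $0$ | 0.487 | 5.0 | 6.25 | 10.3 |
| $0.8$ | 0.791 | 17.4 | 21.8 | 22.0 |

The least risk-averse insurer in the numerical study of JXZ has $\eta=0.8$. At $\rho=0.8$, no well-posed concave utility can raise her liability ratio by more than about $1.1\%$.

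## 6 Conclusions

With a positive interest rate and claims capped by a policy limit, the power-utility formulas of JXZ bound the optimal risk taking of every insurer whose utility is strictly increasing, concave, and of finite value. The critical exponent $\eta_*$ is a sharp lower bound on the relative risk aversion of the value function. It gives sharp ceilings on the liability ratio and on the net market exposure. In the dual risk model, the liability ceiling can fail by an arbitrarily large factor. We also obtain a utility-free upper bound $\bar\xi$ on the payout ratio, but we have not determined its best value.
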